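\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\er}{\mathit{er}}
\newcommand{\erhat}{\widehat{\mathit{er}}}
\newcommand{\KL}[2]{D(#1\|#2)}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\chk}{\mathrm{chk}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Large Must a Learned Prior Be?\\ Minimax Rates and Memorization in Meta-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A meta-learner condenses past tasks into a prior, and a new task is then learned from that prior without the past data. We determine the statistical cost of this condensation. For a family of $2^K$ candidate priors and $n$ observed tasks of $m$ samples each, we find the minimax excess transfer error, up to universal constants, for every budget of $B\ge 8K$ bits on the transferred knowledge. For $m\le K$, the environment-complexity term of PAC-Bayes meta-learning bounds is replaced by $K/(n\log(B/K))$. Thus the term can be removed, but a prior of polynomial size gains only a logarithmic factor. We then show that sample-optimal meta-learning can require memorization. There are environments, labeled by a single $K$-bit classifier, in which $O(K)$ examples suffice, yet every successful meta-learner must pass on a constant fraction of all the bits of these examples. Polynomially more data lowers the requirement by only a subpolynomial factor, as long as $n$ and $m$ stay polynomially below $K$. The proof uses matching vectors. Finally, for noiseless linear models on $\{0,1\}^d$ we obtain the tight rate $d/(nm)+d^2/(nB)$. Hence factorized Gaussian priors need nearly $d$ tasks in a regime where a constant number suffices.
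\end{abstract}

\section{Introduction}

Experience from related tasks can be used in two ways. In \textbf{multi-task learning}, all data sets are present when a task is solved. In \textbf{meta-learning}, a meta-learner reduces the observed data sets to a summary, and a base learner receives only this summary and the sample of a new task. The summary may be a prior, a representation or a pretrained initialization. Much of the appeal of the second approach is that the summary is about as large as a model, so that the data can be discarded.

The theory of the two approaches looks different. Suppose the shared structure takes $K$ bits to describe, and there are $n$ tasks of $m$ samples each. Multi-task bounds charge $K$ to all $nm$ samples. Meta-learning bounds, beginning with \citet{baxter}, also charge it to the $n$ tasks alone. In the PAC-Bayes bound of \citet{amit}, this charge is the environment-complexity term, of order $\sqrt{\KL{\mathcal Q}{\mathcal P}/n}$, where $\mathcal Q$ is the hyper-posterior and $\mathcal P$ the hyper-prior. Their learned prior is a factorized Gaussian, chosen because richer distributions are too large for deep networks.

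As a motivating example, take $K=10^8$ and $n=m=10^5$. The number of samples is a hundred times $K$, while the number of tasks is a thousandth of it. Joint training on the old and new data is guaranteed to work. Is there a compact prior, perhaps of a form not yet considered, that works as well?

We show that in general there is none, and we quantify the loss. Our contributions are as follows.
\textit{(i)} The minimax rate of meta-learning as a function of the size of the summary, with matching upper and lower bounds (Theorem~\ref{thm:minimax}). It is attained by a list of priors sampled from a tempered hyper-posterior (Theorem~\ref{thm:list}).
\textit{(ii)} A proof that with few tasks the summary may have to be as large as the raw data, even though the best prior is far smaller (Theorem~\ref{thm:memo}).
\textit{(iii)} The tight trade-off for noiseless linear models (Theorem~\ref{thm:linear}).
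The lower bounds assume nothing about the form of the summary, the base learner or the running time.

\paragraph{Related Work}
PAC-Bayes bounds for meta-learning were introduced by \citet{pentina}, and developed by \citet{amit}, \citet{rothfuss} and \citet{guan}, among others. \citet{riou} obtained an environment term of order $K/n$, in an oracle inequality with a leading constant larger than one. \citet{alon} proved lower bounds on the number of tasks for proper meta-learners. At the other extreme, \citet{alia} reduced improper meta-learning to multi-task learning by using the entire data as the summary. The case $B=\infty$ of our rate is essentially their observation. Our subject is the range between these extremes, and the question of whether passing the data is necessary.

\citet{brown21} gave single-task problems in which accurate learning forces memorization. This cannot be needed merely to compete with $2^K$ classifiers on one task, since empirical risk minimization outputs $K$ bits. We show that it is needed in meta-learning. Streaming lower bounds \citep{raz,brown22} restrict memory after every example, whereas we restrict a single message. \citet{dagan} proved quadratic space bounds for linear prediction by communication arguments. \citet{chen} proved memory bounds for continual learning, where the tasks are worst-case and all past tasks must remain solved. \citet{alib} separated private meta-learning from private multi-task learning by an indexing argument related to ours. These works do not give the dependence of the transfer error on the size of the summary. Empirically, \citet{kotha} report that replaying pretraining data improves fine-tuning.

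Our algorithm uses exponential weights with a random stopping index \citep{vovk,audibert}, applied across tasks as in \citet{alquier}. That probing two experts can give constant regret was shown by \citet{bhaskara}. Our memorization construction uses the low-rank matrices behind the constructions of \citet{frankl} and \citet{grolmusz}. Its checksum adapts the private information retrieval scheme of \citet{dvir} and the conditional disclosure protocol of \citet{liu}, and is related to non-linear index coding \citep{lubetzky}.

\section{Preliminaries: Learning with a Prior}

We write $\log$ for the binary logarithm and $[N]=\{1,\dots,N\}$. The KL divergence $\KL{Q}{P}$ is measured in nats and mutual information in bits. The notation $\asymp$ means equality up to universal constant factors. All maps are assumed measurable.

\subsection{Single-Task Problem Formulation}
Fix a sample space $\mathcal Z$, a hypothesis space $\mathcal H$ and a loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$. A task is a distribution $\Dcal$ on $\mathcal Z$. For a distribution $Q$ on $\mathcal H$ and a sample $S$, let
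\[
\er(Q,\Dcal)=\E_{h\sim Q}\E_{z\sim\Dcal}\,\ell(h,z),\qquad
\erhat(Q,S)=\E_{h\sim Q}\frac1{|S|}\sum_{z\in S}\ell(h,z).
\]

\subsection{A Single-Task Bound}
The Gibbs posterior with prior $P$ is $Q_\lambda(S,P)(dh)\propto e^{-\lambda\,\erhat(h,S)}P(dh)$. The following guarantee is standard \citep{catoni,alquier24}.

\begin{Theorem}[Gibbs oracle inequality]\label{thm:gibbs}
For every prior $P$, task $\Dcal$ and $\lambda>0$,
\[
\E_{S\sim\Dcal^m}\,\er(Q_\lambda(S,P),\Dcal)\le\inf_Q\Big\{\er(Q,\Dcal)+\frac{\KL QP}{\lambda}\Big\}+\frac\lambda{8m}.
\]
\end{Theorem}

With $\lambda=\sqrt{8mk}$, the Gibbs posterior is therefore within $\sqrt{k/(2m)}$ of every $Q$ with $\KL QP\le k$.

\section{Meta-Learning with Priors of Bounded Size}

\subsection{Meta-Learning Problem Formulation}
A \emph{problem} consists of $\mathcal Z,\mathcal H,\ell$ and a family of priors $\{P_\theta:\theta\in\Theta\}$ with $|\Theta|\le2^K$. For example, $\theta$ may list the means and variances of a Gaussian in finite precision. Under the uniform hyper-prior, $\KL{\mathcal Q}{\mathcal P}\le K\ln2$ for every hyper-posterior.

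An \emph{environment} $\tau$ is a distribution over tasks. The observed tasks $\Dcal_1,\dots,\Dcal_n$ and the new task $\Dcal$ are drawn independently from $\tau$. Their samples are $S_i\sim\Dcal_i^m$ and $S\sim\Dcal^m$.

A \emph{scheme} $\Acal$ is a pair of randomized maps, which may depend on the problem and its parameters but not on $\tau$. The meta-learner maps $S_{1:n}=(S_1,\dots,S_n)$ to a summary $W$. The base learner maps $(W,S)$ to a distribution $Q$ on $\mathcal H$. The \emph{transfer error} is $\er(\Acal,\tau)=\E\,\er(Q,\Dcal)$, with the expectation over all of the above.

The scheme has \emph{size} $B$ if $W\in\{0,1\}^B$. Our lower bounds use only $I(W;S_{1:n})\le B$. They therefore also allow shared randomness, which can be appended to $W$.

The benchmark is the best prior of the family, with $k$ nats of adaptation to each task:
\[
\opt_k(\tau)=\min_{\theta\in\Theta}\ \E_{\Dcal\sim\tau}\ \inf\{\er(Q,\Dcal):\KL Q{P_\theta}\le k\}.
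\]
The minimax excess transfer error is
\[
\mathcal E(n,m,B,K,k)=\sup_{\text{problems}}\ \inf_{\Acal\text{ of size }B}\ \sup_\tau\ \big[\er(\Acal,\tau)-\opt_k(\tau)\big].
\]

\subsection{The Minimax Rate}
Our first result determines $\mathcal E$ in all five parameters. Its proof is in Section~\ref{sec:pminimax} of the supplementary material.

\begin{Theorem}[Minimax rate for priors of bounded size]\label{thm:minimax}
For all positive integers $n,m,K,k$ and $B\ge8K$,
\begin{equation}\label{eq:rate}
\mathcal E\ \asymp\ \min\Big\{1,\sqrt{\frac{k+K/n}{m}}\Big\}
+\min\Big\{1,\sqrt{\frac Km}\Big\}\cdot\min\Big\{1,\frac{K}{n\log(B/K)}\Big\}.
\end{equation}
The lower bound holds for binary classification.
\end{Theorem}

The first term is the rate of multi-task learning. The second is the cost of summarizing the data. When $m\le K$, so that a task cannot be learned alone, the second term is $K/(n\log(B/K))$, capped at one. It does not improve with $m$ in this range, and it is the true form of the environment-complexity term.

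Room for eight priors already improves $\sqrt{K/n}$ to $K/n$. Further room helps very slowly. If $m\le K$ and $B$ is polynomial in $K$, a small constant excess error needs $\Omega(K/\log K)$ tasks. Without a size limit, $O(K/m)$ tasks suffice once $m$ is a large multiple of $k$.

The lower bound comes from a masked-prediction environment. There is a table of about $K/2$ random records, each with $N$ fields of $R$ bits. A task of type $i$ shows a record with field $i$ erased, and asks for bit number $u_i$ of that field. If $u_1,\dots,u_N$ are known, one checksum bit per record answers all the tasks, so the best classifier is short. But for an unobserved type the meta-learner does not know $u_i$, and it must prepare for all $R$ possibilities. This takes order $RK$ bits.

\subsection{The Necessity of Memorization}
A summary never needs to be larger than the data. In the construction just described, a record has $NR$ bits and only about $R$ of them must be kept. One might therefore hope that substantial compression is always possible. The next theorem, proved in Section~\ref{sec:pmemo}, rules this out. Here the priors are point masses on classifiers, and the base learner may output any classifier.

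\begin{Theorem}[Size of the smallest sufficient prior]\label{thm:memo}
There are universal constants $C,C'$ for which the following holds. Let $n,m,K,b$ be positive integers with $n\le K$, and put
\[
\omega=4+\frac{nm}K,\qquad \kappa=\exp\big(C\sqrt{\ln\omega\,\ln\ln\omega}\big).
\]
\begin{enumerate}
\item[(a)] Suppose $m\le K/\kappa$ and $b\ge\kappa\log K$. There is a class of at most $2^K$ binary classifiers on $\{0,1\}^b$ and a random environment, all of whose tasks are labeled without noise by one member of the class, such that every scheme with expected transfer error at most $0.4$ satisfies
\[
I(W;S_{1:n})\ \ge\ \frac K\kappa\,\min\big\{b,\ 2^{K/(40n)}\big\}.
\]
The expectation and the information include the draw of the environment.
\item[(b)] Suppose $m\ge C'(1+K/n)$. For every class of at most $2^K$ binary classifiers on $\{0,1\}^b$, some scheme of size at most
\[
C'K\,\min\big\{b,\ 2^{C'K/n}\big\}
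\]
has excess transfer error at most $0.01$ in every environment.
\end{enumerate}
\end{Theorem}

So the required size grows exponentially in $K/n$ until it reaches the size of $K$ raw examples. Two cases are of particular interest.

First, let $nm$ be a large constant multiple of $K$, which is the optimal total sample size. Then $\kappa$ is a constant. Under the conditions of (a) and for $n\le K/(40\log b)$, the required size is $\Theta(nmb)$. This is \emph{a constant fraction of the training data}, although a classifier of $K$ bits solves every task perfectly.

Second, fix $\delta>0$, let $n,m\le K^{1-\delta}$ and $K^\delta\le b\le K^{1/\delta}$, and let $K$ be large. Then $\kappa=K^{o(1)}$, and every scheme of size $K^{1-\delta}b$ has error above $0.4$. The meta-learner may have almost quadratically more data than joint training needs, and a summary of this size is still little better than guessing.

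If $W$ is a prior drawn from a data-dependent hyper-posterior $\mathcal Q$, then $\E\,\KL{\mathcal Q}{\mathcal P}\ge I(W;S_{1:n})\ln2$ for every fixed hyper-prior $\mathcal P$. In these environments, a successful hyper-posterior must therefore have a very large divergence, however rich the family of priors is.

\section{Meta-Learning Algorithm}\label{sec:alg}
We now describe the scheme that attains \eqref{eq:rate}. It can be built on any single-task learner $Q(\cdot,P)$. Its summary is a list of $L\ge8$ priors, so its size is $LK$.

\subsection{Scoring the Priors}
Let $m\ge2$ and $s=\lfloor m/2\rfloor$. Split a sample $S$ into $S'$, of size $\lceil m/2\rceil$, and $S''$, of size $s$. With $\Delta=\sqrt{K/s}$, define
\[
Q_\theta=Q(S',P_\theta),\qquad v_\theta(S)=\erhat(Q_\theta,S''),\qquad
f_\theta(S)=\min\Big\{v_\theta(S),\ \min_{\theta'\in\Theta}v_{\theta'}(S)+\Delta\Big\}.
\]
Let $\widetilde Q_\theta=Q_\theta$ if $f_\theta(S)=v_\theta(S)$. Otherwise let $\widetilde Q_\theta=Q_{\hat\theta}$, where $\hat\theta$ minimizes $v_{\theta'}(S)$ over $\Theta$. In words, a prior that does worse than learning from scratch is abandoned. For each $S$, the scores $f_\theta(S)$ lie in an interval of length $T=\min\{1,\Delta\}$.

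\subsection{Sampling and Using the List}
The scheme uses one inverse temperature within a task and a smaller one across tasks:
\[
\beta=\sqrt{s(1+K/n)},\qquad \eta=\min\Big\{\frac\beta2,\ \frac{\ln(L/4)}{2T}\Big\}.
\]
\textbf{Meta-training.} Draw $t$ uniformly from $\{0,\dots,n\}$. Output $\theta_1,\dots,\theta_L$, drawn independently from the hyper-posterior
\[
\mathcal Q_t(\theta)\propto\exp\Big(-\eta\sum_{i\le t}f_\theta(S_i)\Big).
\]
\textbf{Meta-testing.} Given $S$, output $\sum_{j=1}^Lq_j\widetilde Q_{\theta_j}$, where $q_j\propto\exp(-\beta f_{\theta_j}(S))$ and $\sum_jq_j=1$.

\begin{Theorem}[Oracle inequality for a list of priors]\label{thm:list}
Let $\er'(P,\tau)=\E_{\Dcal\sim\tau}\E_{S'\sim\Dcal^{\lceil m/2\rceil}}\,\er(Q(S',P),\Dcal)$. For every environment, the scheme above satisfies
\[
\er(\Acal,\tau)\le\min_{\theta\in\Theta}\er'(P_\theta,\tau)+6\sqrt{\frac{1+K/n}m}
+11\min\Big\{1,\sqrt{\frac Km}\Big\}\frac K{n\ln L}.
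\]
\end{Theorem}

The proof is in Section~\ref{sec:plist}. Its main point is that replacing the hyper-posterior by $L$ samples costs nothing. The gain from using $\beta\ge2\eta$ on the new task cancels the Monte-Carlo error.

\section{Demonstration: Linear Models}
The cost of a small prior appears already in the simplest model. Consider inputs in $\{0,1\}^d$, labels in $\{0,1\}$ and the zero-one loss. Call an environment \emph{linear} if one vector $w\in\mathbb Z^d$ satisfies $y=\ip wx$ almost surely in all of its tasks. The base learner may output any classifier.

\begin{Theorem}[Linear models]\label{thm:linear}
For $n\ge1$, $1\le m\le d/400$ and $2d\le B\le d^2/400$,
\[
\inf_{\Acal\text{ of size }B}\ \sup_{\tau\text{ linear}}\ \er(\Acal,\tau)\ \asymp\ \min\Big\{1,\ \frac d{nm}+\frac{d^2}{nB}\Big\}.
\]
The upper bound is attained in polynomial time.
\end{Theorem}

The proof is in Section~\ref{sec:plinear}. The lower bound applies to halfspaces, and by rounding predictions it applies to regression with the squared loss.

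A factorized Gaussian prior has $2d$ parameters and an initialization has $d$. At $O(\log d)$ bits per parameter, either needs $\Omega(d/\log d)$ tasks to reach a small constant error, whatever algorithm uses it. This remains so when $m\asymp d$, where a summary of order $d^2$ bits needs only $O(1)$ tasks. Note that all tasks share the same weights, so the best prior is a point mass. The extra bits serve to describe which combinations of weights the past tasks have left undetermined.

\section{Discussion and Future Work}
The gap between the guarantees for meta-learning and for multi-task learning is the cost of replacing the data by a summary. We have determined this cost in the minimax sense, and shown that avoiding it can require keeping the data. The lower bounds also cover sequential methods that carry a $B$-bit state from one task to the next, such as the sequential updating of the prior suggested by \citet{amit}. They are worst-case statements, and do not conflict with the success of small priors in benign environments.

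Several questions remain. First, Theorem~\ref{thm:memo} has a gap of $\kappa$ when $nm/K$ is unbounded. It comes only from the dimension of the vectors in Lemma~\ref{lem:vectors}. Second, our guarantees hold in expectation, and the general scheme enumerates $\Theta$. High-probability and efficient versions would be useful. Third, the dependence on $B$ is logarithmic in general and polynomial for linear models. It would be interesting to know which holds for neural networks.

\appendix
\section{Supplementary Material}
The proofs use three technical lemmas, which are stated and proved in Section~\ref{sec:lemmas}.

\subsection{Proof of the Oracle Inequality}\label{sec:plist}
We prove Theorem~\ref{thm:list} in two steps, the first within the new task and the second across tasks. Both concern
\[
\Phi=-\frac1\beta\ln\Big(\frac1L\sum_je^{-\beta f_{\theta_j}(S)}\Big)
=\sum_jq_jf_{\theta_j}(S)+\frac{\KL q{q_0}}\beta,
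\]
where $q_0$ is the uniform distribution on $[L]$.

\paragraph{First step}
Condition on the list, on $\Dcal$ and on $S'$. Let
\[
e_\theta=\er(Q_\theta,\Dcal)-v_\theta(S),\qquad \Gamma=\big(\max_\theta e_\theta-\Delta\big)_+ .
\]
The difference $\er(\widetilde Q_\theta,\Dcal)-f_\theta(S)$ equals either $e_\theta$ or $e_{\hat\theta}-\Delta$. In both cases it is at most $(e_\theta)_++\Gamma$. By Hoeffding's inequality, for $x\ge0$,
\[
\Prob(\Gamma>x)\le2^Ke^{-2s(\Delta+x)^2}\le e^{-2sx^2},
\]
so $\E\Gamma\le1/\sqrt s$. The Donsker--Varadhan inequality gives
\[
\sum_jq_j(e_{\theta_j})_+\le\frac{\KL q{q_0}}\beta+\frac1\beta\ln\Big(\frac1L\sum_je^{\beta(e_{\theta_j})_+}\Big).
\]
By Hoeffding's lemma, $\E e^{\beta(e_\theta)_+}\le1+\E e^{\beta e_\theta}\le2e^{\beta^2/(8s)}$. We apply Jensen's inequality to the logarithm and remove the conditioning, which yields
\begin{equation}\label{eq:step1}
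\er(\Acal,\tau)\le\E\Phi+\frac{\ln2}\beta+\frac\beta{8s}+\frac1{\sqrt s}.
\end{equation}

\paragraph{Second step}
Condition on $t$, $S_{1:n}$ and $S$. Lemma~\ref{lem:list}, with $Y=-f_\theta(S)$ and $\theta\sim\mathcal Q_t$, bounds the conditional mean of $\Phi$ by
\[
-\frac1\eta\ln\E_{\theta\sim\mathcal Q_t}e^{-\eta f_\theta(S)}.
\]
Put $S_{n+1}=S$. For each fixed $t$, the pair $(S_{1:t},S)$ has the same law as $(S_{1:t},S_{t+1})$. Hence
\begin{align*}
(n+1)\,\E\Phi&\le-\frac1\eta\,\E\sum_{t=0}^n\ln\E_{\theta\sim\mathcal Q_t}e^{-\eta f_\theta(S_{t+1})}\\
&=-\frac1\eta\,\E\ln\Big(\frac1{|\Theta|}\sum_\theta e^{-\eta\sum_{i=1}^{n+1}f_\theta(S_i)}\Big)
\le(n+1)\min_\theta\E f_\theta(S)+\frac K\eta .
\end{align*}
The equality holds because the sum telescopes, and the last step keeps a single $\theta$. Moreover $\E f_\theta(S)\le\E v_\theta(S)=\er'(P_\theta,\tau)$ and $1/\eta\le2/\beta+2T/\ln(L/4)$. Together with \eqref{eq:step1},
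\begin{align*}
\er(\Acal,\tau)-\min_\theta\er'(P_\theta,\tau)
&\le\frac{2K/n+\ln2}\beta+\frac\beta{8s}+\frac1{\sqrt s}+\frac{2TK}{n\ln(L/4)}\\
&\le\frac{25}8\sqrt{\frac{1+K/n}s}+\frac{2TK}{n\ln(L/4)}.
\end{align*}
Finally, $s\ge m/3$, $T\le\sqrt3\min\{1,\sqrt{K/m}\}$, and $\ln(L/4)\ge\frac13\ln L$ for $L\ge8$. This gives the stated constants. \qed

\subsection{A Lower Bound for Masked Tables}\label{sec:tables}
All our size-dependent lower bounds come from one construction.

\paragraph{Masking systems}
A \emph{masking system} with $N$ masks and $R$ hidden bits consists of a finite set $\mathcal R$ of records, a finite set $\mathcal C$ of checksums, and the following maps.
\begin{itemize}
\item For each $i\in[N]$, a bijection $\rho\mapsto(M_i(\rho),\Xi_i(\rho))$ from $\mathcal R$ to a product $\mathcal V_i\times\{0,1\}^R$. We call $M_i(\rho)$ the visible part and $\Xi_i(\rho)$ the hidden part.
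\item For each $u\in[R]^N$, a map $\chk_u:\mathcal R\to\mathcal C$ and decoders $\dec_{u,i}:\mathcal V_i\times\mathcal C\to\{0,1\}$ with
\begin{equation}\label{eq:decode}
\dec_{u,i}\big(M_i(\rho),\chk_u(\rho)\big)=\Xi_i(\rho)_{u_i}\qquad\text{for all }\rho\in\mathcal R,\ i\in[N].
\end{equation}
\end{itemize}
In the \emph{row system}, $\mathcal R=\{0,1\}^{N\times R}$, the map $M_i$ sets row $i$ to zero, and $\Xi_i(\rho)$ is row $i$. The checksum is the single bit $\chk_u(\rho)=\sum_j\rho_{j,u_j}\bmod2$. The decoder adds $\chk_u(M_i(\rho))$ to it modulo $2$.

\paragraph{The problem}
Fix a masking system and positive integers $G$ and $c$, the number of tables and the number of records per table. The inputs are a dummy point $\bot$ and all tuples $(g,i,a,x)$ with $g\in[G]$, $i\in[N]$, $a\in[c]$ and $x\in\mathcal V_i$. The space $\mathcal H$ consists of all binary classifiers, with the zero-one loss. The priors are the point masses on the classifiers
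\[
h_{u,z}(g,i,a,x)=\dec_{u_g,i}(x,z_{g,a}),\qquad h_{u,z}(\bot)=0,
\]
where $u=(u_1,\dots,u_G)\in([R]^N)^G$ and $z\in\mathcal C^{G\times c}$. Thus
\begin{equation}\label{eq:count}
\log|\Theta|=GN\log R+Gc\log|\mathcal C|.
\end{equation}

\paragraph{The environment}
Fix $p\in(0,1]$ and $\gamma\in(0,1/2]$. Draw $u$ and all records $\rho_{g,a}\in\mathcal R$ uniformly and independently. They define an environment $\tau$ as follows. With probability $1-p$ the task is the point mass on $(\bot,0)$. Otherwise it has a uniformly random \emph{type} $(g,i)\in[G]\times[N]$. To generate an example of such a task, draw $a$ uniformly from $[c]$. The input is $(g,i,a,M_i(\rho_{g,a}))$. The label is $\Xi_i(\rho_{g,a})_{u_{g,i}}$, flipped with probability $1/2-\gamma$.

By \eqref{eq:decode}, the classifier $h_{u,z}$ with $z_{g,a}=\chk_{u_g}(\rho_{g,a})$ is Bayes optimal in every task. So $\opt_k(\tau)=p(1/2-\gamma)$ for every $k$.

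\begin{Proposition}\label{prop:table}
Every scheme, with $I=I(W;S_{1:n})$, satisfies
\[
\E_\tau\big[\er(\Acal,\tau)-\opt_k(\tau)\big]\ \ge\ p\gamma\left(1-\frac{np}{GN}-\sqrt{\frac{2I}{GRc}+\frac{8\gamma^2m}c}\right).
\]
Here $m$ is the sample size of the new task. The observed samples may have any size.
\end{Proposition}

\begin{proof}
Let $\Lambda$ be the sequence of types of the observed tasks, with dummy tasks marked as such. It is independent of $(\rho,u)$. Write $\rho_g=(\rho_{g,a})_{a\in[c]}$ and $I_{g,\lambda}=I(W;\rho_g\mid\Lambda=\lambda)$. The tables are independent, and $W$ depends on $(\rho,\Lambda)$ only through $S_{1:n}$. Therefore
\begin{equation}\label{eq:split}
\E\sum_gI_{g,\Lambda}\le I(W;\rho\mid\Lambda)\le I(W;\rho,\Lambda)\le I.
\end{equation}

Condition on $\Lambda=\lambda$, and on the new task having a given type $(g,i)$ that does not occur in $\lambda$. Let
\[
X=\big(M_i(\rho_{g,a})\big)_{a\in[c]},\qquad \xi^v=\big(\Xi_i(\rho_{g,a})_v\big)_{a\in[c]}\quad(v\in[R]).
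\]
By the bijection property, $X,\xi^1,\dots,\xi^R$ are independent and each $\xi^v$ is uniform on $\{0,1\}^c$. Hence
\[
\sum_vI(\xi^v;W,X)=\sum_vI(\xi^v;W\mid X)\le I(\xi^1,\dots,\xi^R;W\mid X)\le I_{g,\lambda}.
\]

The observed samples do not involve $u_{g,i}$. So $u_{g,i}$ is uniform and independent of $(W,\rho)$. Given $u_{g,i}=v$, the new sample is determined by $X$ and by $m$ noisy observations of uniformly chosen coordinates of $\xi^v$. Draw $h$ from the output of the base learner and set $\hat\xi_a=h(g,i,a,X_a)$. The excess of the error of $h$ over the Bayes error is $2\gamma$ times the fraction of $a$ with $\hat\xi_a\ne\xi^v_a$.

Apply Lemma~\ref{lem:guess} with side information $(W,X)$, and average over $v$ using concavity of the square root. The conditional expected excess is at least
\[
\gamma\left(\mathbf 1\{(g,i)\notin\lambda\}-\sqrt{\frac{2I_{g,\lambda}}{Rc}+\frac{8\gamma^2m}c}\right).
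\]
This bound also holds when $(g,i)$ occurs in $\lambda$, because the excess is nonnegative. It is nonnegative on the dummy task as well. A fixed type occurs in $\Lambda$ with probability at most $np/(GN)$. Averaging over $(g,i)$ and $\Lambda$, with concavity and \eqref{eq:split}, completes the proof.
\end{proof}

\subsection{Proof of the Minimax Rate}\label{sec:pminimax}
Write $A=\sqrt{(k+K/n)/m}$ and $A'=K/(n\log(B/K))$.

\paragraph{Upper bound}
The excess never exceeds $1$, so we may assume $A<1$. In particular $m\ge2$.

If $A'\le1$, use Theorem~\ref{thm:list} with $L=\lfloor B/K\rfloor\ge8$ and the Gibbs learner with $\lambda=\sqrt{8\lceil m/2\rceil k}$. Theorem~\ref{thm:gibbs} gives $\min_\theta\er'(P_\theta,\tau)\le\opt_k(\tau)+\sqrt{k/m}$. Since $\ln L\asymp\log(B/K)$, the bound follows.

If $A'>1$, ignore the observed tasks and use the Gibbs learner with the prior $\bar P=|\Theta|^{-1}\sum_\theta P_\theta$. We have $\KL Q{\bar P}\le\KL Q{P_\theta}+K$ for every $\theta$. By Theorem~\ref{thm:gibbs}, the excess is at most
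\[
\min\{1,\sqrt{(k+K)/m}\}\le A+\min\{1,\sqrt{K/m}\}.
\]

\paragraph{Lower bound, first term}
This part is the standard argument. For $\xi\in\{0,1\}^c$, let $\Dcal_\xi$ draw $a$ uniformly from $[c]$ and label it $\xi_a$, flipped with probability $1/2-\gamma$. Let $\xi$ be uniform and take $\gamma=\min\{1/2,\sqrt{c/(32M)}\}$. By Lemma~\ref{lem:guess}, a learner that sees $M$ examples of $\Dcal_\xi$ has expected excess at least $\gamma/2$.

Take $c=k$, a single prior that is uniform on all $2^k$ classifiers, and a fresh $\xi$ for each task. Then $M=m$. Alternatively, take $c=K$, all $2^K$ point-mass priors, and the same $\xi$ for all tasks. Then $M=(n+1)m$. In both cases $\opt_k$ is the Bayes error. The larger of the two lower bounds is at least a constant multiple of $\min\{1,A\}$.

\paragraph{Lower bound, second term}
Use the row system with
\[
G=1,\qquad c=\lceil K/2\rceil,\qquad R=\lceil128B/K\rceil,\qquad N=\Big\lfloor\frac{\lfloor K/2\rfloor}{\log R}\Big\rfloor .
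\]
Since $B\ge8K$, we have $\log R\le4\log(B/K)$.

If $N=0$, then $K\le3\log R$ and so $A'\le12/n$. The second term of \eqref{eq:rate} is then at most $12\min\{1,A\}$, and there is nothing more to prove.

If $N\ge1$, then $N\ge K/(6\log R)\ge K/(24\log(B/K))$, and \eqref{eq:count} gives $|\Theta|\le2^K$. Take
\[
p=\min\Big\{1,\frac N{2n}\Big\},\qquad \gamma=\min\Big\{\frac12,\frac1{16}\sqrt{\frac cm}\Big\}.
\]
As $I\le B$, each term under the root in Proposition~\ref{prop:table} is at most $1/32$. Some environment therefore has excess at least $p\gamma/4$. This is at least a constant multiple of $\min\{1,A'\}\min\{1,\sqrt{K/m}\}$.

The larger of the two terms in \eqref{eq:rate} is at least half their sum, which proves Theorem~\ref{thm:minimax}. \qed

\subsection{Proof of the Memorization Bound}\label{sec:pmemo}
For part (a) of Theorem~\ref{thm:memo} we need a masking system in which every mask hides a large share of the record, while the checksum stays short. We first build it and then choose the parameters.

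\paragraph{First step}
Suppose that vectors $\phi_i,\psi_i\in\F_2^\nu$ and $\phi'_i,\psi'_i\in\F_3^\nu$, for $i\in[N]$, satisfy
\begin{equation}\label{eq:mv}
\ip{\phi_i}{\psi_i}=1,\quad\ip{\phi_i'}{\psi_i'}=1,\qquad\text{and for }i\ne j:\quad\ip{\phi_i}{\psi_j}=0\ \text{ or }\ \ip{\phi_i'}{\psi_j'}=0.
\end{equation}
For every $R$ we construct a masking system with $\mathcal R=(\F_2^\nu)^R$ and $\mathcal C=\F_3^\nu$. The length of the checksum does not depend on $R$.

Write a record as $\rho=(\rho_1,\dots,\rho_R)$. For each $i$, fix a coordinate at which $\phi_i$ equals $1$. Let $\Xi_i(\rho)_v$ be the value of $\rho_v$ at that coordinate, and let
\[
M_i(\rho)_v=\rho_v+\Xi_i(\rho)_v\,\phi_i .
\]
This is a bijection onto $\mathcal V_i\times\{0,1\}^R$, where $\mathcal V_i$ is the set of records whose blocks all vanish at that coordinate. Let $\iota:\F_2\to\F_3$ send $0$ to $0$ and $1$ to $1$, and define
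\[
\chk_u(\rho)=\sum_{j=1}^N\iota\big(\ip{\rho_{u_j}}{\psi_j}\big)\,\psi'_j .
\]
From the visible part and the checksum, the decoder computes
\begin{multline*}
\big\langle\phi'_i,\ \chk_u(M_i(\rho))-\chk_u(\rho)\big\rangle\\
=\sum_j\Big[\iota\big(\ip{\rho_{u_j}}{\psi_j}+\Xi_i(\rho)_{u_j}\ip{\phi_i}{\psi_j}\big)-\iota\big(\ip{\rho_{u_j}}{\psi_j}\big)\Big]\ip{\phi'_i}{\psi'_j}.
\end{multline*}
By \eqref{eq:mv}, every term with $j\ne i$ vanishes. The term $j=i$ is $0$ if $\Xi_i(\rho)_{u_i}=0$, and $\pm1$ otherwise. The decoder outputs $1$ exactly when the sum is nonzero, and \eqref{eq:decode} holds.

\paragraph{Second step}
Let $\nu(\cdot)$ be the function of Lemma~\ref{lem:vectors}. Choose a universal constant $C_1\ge32000$ such that $\nu(N')\le\sqrt{N'}$ for all $N'\ge C_1^2$. Put $N_0=\lceil(C_1\omega)^2\rceil$ and $\nu=\nu(N_0)$. Since $\omega\ge4$, we can choose the constant $C$ in the theorem so that $\kappa\ge12800\,\nu^2$. Set
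\[
N=\min\{N_0,10n\},\quad G=\Big\lceil\frac{10n}N\Big\rceil,\quad c=\Big\lfloor\frac K{4\nu G}\Big\rfloor,\quad
R=\Big\lfloor\min\Big\{\frac b{2\nu},\,2^{K/(40n)}\Big\}\Big\rfloor .
\]
Then $10n\le GN\le20n$ and $R\ge1$. We use the masking system of the first step, built from the first $N$ of the $N_0$ indices in Lemma~\ref{lem:vectors}. We take $p=1$ and $\gamma=1/2$, so there is no noise and no dummy task. Three properties must be checked.

\emph{We have $c\ge400m$.} If $G=1$, this follows from $K\ge\kappa m\ge1600\nu m$. If $G>1$, then $N=N_0$ and $G\le20n/N_0$, so
\[
\frac K{4\nu G}\ge\frac{KN_0}{80\nu n}\ge\frac{K\sqrt{N_0}}{80n}\ge\frac{C_1\omega K}{80n}\ge\frac{C_1m}{80}\ge400m .
\]

\emph{There are at most $2^K$ classifiers.} In \eqref{eq:count}, $GN\log R\le20n\cdot K/(40n)=K/2$, and $Gc\,\nu\log3\le K/2$.

\emph{An input fits in $b$ bits.} The visible part takes $R\nu\le b/2$ bits. The number of triples $(g,i,a)$ is $GNc\le10nK/4\le K^3$, so a triple takes at most $4\log K\le b/2$ bits. We embed the inputs in $\{0,1\}^b$ and extend the classifiers by $0$.

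Proposition~\ref{prop:table} now bounds the expected transfer error from below by
\[
\frac12\left(1-\frac1{10}-\sqrt{\frac{2I}{GRc}+\frac1{200}}\right).
\]
If the error is at most $0.4$, then $I\ge GRc/400$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we have $Gc\ge K/(8\nu)$ and $R\ge\min\{b,2^{K/(40n)}\}/(4\nu)$. Therefore
\[
I\ge\frac K{12800\,\nu^2}\min\{b,2^{K/(40n)}\},
\]
which proves (a).

\paragraph{The converse}
For (b), use Theorem~\ref{thm:list} with point-mass priors and the learner $Q(S',P)=P$. Keep only $m_0=\lceil1200^2(1+K/n)\rceil$ examples of each task, and let $L=\lceil8e^{2200K/n}\rceil$. Each of the two excess terms is at most $1/200$.

The meta-learner can send the list, which takes $LK$ bits. It can instead send the retained examples and let the base learner draw the list. This takes $nm_0(b+1)=O(Kb)$ bits, because $n\le K$. The shorter option has the stated size when $C'$ is large enough. \qed

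\subsection{Proof of the Bound for Linear Models}\label{sec:plinear}

\paragraph{Lower bound}
Use the row system with $G=1$, $\gamma=1/2$ and
\[
c=\lceil d/2\rceil,\qquad R=\lceil128B/d\rceil,\qquad N=\big\lfloor\lfloor d/2\rfloor/R\big\rfloor,\qquad p=\min\{1,N/(2n)\}.
\]
We have $R\le129B/d\le d/3$. Hence $N\ge1$ and $N\ge d/(6R)\ge d^2/(774B)$.

Map $\bot$ to the zero vector. Map $(1,i,a,x)$ to the $a$-th unit vector of length $c$, followed by the $NR$ entries of $x$ and padded with zeros to length $d$. Writing $\rho_a$ for the $a$-th record, the label equals
\[
(\rho_a)_{i,u_i}=z_a-\sum_jx_{j,u_j},\qquad\text{where }z_a=\sum_j(\rho_a)_{j,u_j}\in\mathbb Z .
\]
This is one integer linear function of the mapped input, common to all tasks. So the mapped environment is linear. A scheme for the linear problem thus gives a scheme for the table problem, with the same size and error. Both terms under the root in Proposition~\ref{prop:table} are at most $1/32$. The error is therefore at least $p/8$, which is at least a constant multiple of $\min\{1,d^2/(nB)\}$.

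For the other term, draw $w$ uniformly from $\{0,1\}^d$ and let all tasks be equal. Put $M=(n+1)m$. The input is a uniformly random unit vector with probability $p'=\min\{1,d/(2M)\}$, and is zero otherwise. A given unit vector is absent from all $M$ examples with probability at least $1/2$, and then its label is a fair coin to the learner. So the error is at least $p'/4$.

\paragraph{Upper bound}
Reduce all equations $y=\ip wx$ modulo $2$. Let $V_t\subseteq\F_2^d$ be the affine space of vectors consistent with $S_1,\dots,S_t$. It contains $w\bmod2$. Let $r=\lfloor B/d\rfloor-1$, so that $r\ge B/(3d)$.

The meta-learner draws $t$ uniformly from $\{0,\dots,n\}$ and sends $r+1$ independent uniform points of $V_t$. The base learner looks for a vector in their affine hull that is consistent with $S$, and predicts with the corresponding parity. If there is none, it predicts $0$. Both steps use only Gaussian elimination.

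Let $V'$ be the set of vectors in $V_t$ consistent with $S$, and let $\delta=\dim V_t-\dim V'$. For fixed $t$, this has the law of $\dim V_t-\dim V_{t+1}$, where $S_{n+1}=S$. By telescoping, $\E\delta\le d/(n+1)$.

Condition on $t$ and all samples. The predictions of the vectors of $V_t$ on $S$ form an affine space of dimension $\delta$, which contains the true labels. The transmitted points map to independent uniform points of this space. By a union bound over nonzero linear functionals, these fail to span it affinely with probability at most $(2^\delta-1)2^{-r}$. For $\delta\le r$ this is at most $\delta/r$, by convexity of $2^x$. For $\delta>r$ the bound $\delta/r$ is trivial. So the search fails with probability at most $\E\delta/r$.

If the search succeeds, its output lies in $V'$. It can then err on a test example only if adding that example would lower the dimension of $V'$. Given $V_t$ and the new task, the probability that the $j$-th example lowers the dimension is nonincreasing in $j$. This is because the examples are i.i.d.\ and the solution spaces are nested. For $j=m+1$, the unconditional probability is therefore at most $\E\delta/m$. Altogether,
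\[
\er(\Acal,\tau)\le\frac d{n+1}\Big(\frac1m+\frac1r\Big)\le\frac d{nm}+\frac{3d^2}{nB}.
\]
This proves Theorem~\ref{thm:linear}. \qed

\subsection{Technical Lemmas}\label{sec:lemmas}

\begin{Lemma}\label{lem:list}
Let $Y,Y_1,\dots,Y_L$ be i.i.d., with values in an interval of length $T$. If $0<2\eta\le\beta$ and $4e^{2\eta T}\le L$, then
\[
\E\,\frac1\beta\ln\Big(\frac1L\sum_je^{\beta Y_j}\Big)\ \ge\ \frac1\eta\ln\E e^{\eta Y}.
\]
\end{Lemma}

\begin{proof}
By shifting $Y$, we may assume that $V=e^{\eta Y}$ has mean $1$. Then $V\in[a,ae^{\eta T}]$ for some $a>0$. Let $U=\frac1L\sum_je^{2\eta Y_j}$. By the power mean inequality, the left side is at least $\E\ln U/(2\eta)$. It remains to show that $\E\ln U\ge0$.

Let $\sigma^2=\Var V$ and $\mu=\E U=1+\sigma^2$. The map $x\mapsto x^2$ is $2ae^{\eta T}$-Lipschitz on the range of $V$, so
\[
\Var U\le4a^2e^{2\eta T}\sigma^2/L\le a^2\sigma^2 .
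\]
For $x>0$ we have $\ln x\ge1-1/x=(x-1)-(x-1)^2/x$. Since $U\ge a^2$, it follows that
\[
\E\ln\frac U\mu\ge-\E\frac{(U-\mu)^2}{\mu U}\ge-\frac{\sigma^2}\mu
\qquad\text{and}\qquad
\ln\mu\ge\frac{\sigma^2}\mu .
\]
Adding the two inequalities gives the claim.
\end{proof}

\begin{Lemma}\label{lem:guess}
Let $\xi$ be uniform on $\{0,1\}^c$ and let $Y$ be any random variable. Let $O$ consist of $M$ pairs $(a_j,\xi_{a_j}\oplus\epsilon_j)$. The $a_j$ are uniform on $[c]$, the $\epsilon_j$ are Bernoulli$(1/2-\gamma)$, and all of them are independent of each other and of $(\xi,Y)$. Every randomized estimate $\hat\xi$ based on $(Y,O)$ satisfies
\[
\frac1c\sum_a\Prob(\hat\xi_a\ne\xi_a)\ \ge\ \frac12-\sqrt{\frac{I(\xi;Y)+4\gamma^2M}{2c}}.
\]
\end{Lemma}

\begin{proof}
Let $H_2$ be the binary entropy function. Given $Y$ and the indices $a_j$, the labels have entropy at most $M$. Given also $\xi$, they have entropy $MH_2(1/2-\gamma)$. Since $H_2(x)\ge4x(1-x)$, we get $I(\xi;O\mid Y)\le4\gamma^2M$. The bits of $\xi$ are independent, so
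\[
\sum_aI(\xi_a;Y,O)\le I(\xi;Y,O)\le I(\xi;Y)+4\gamma^2M .
\]
Let $\varepsilon_a=\Prob(\hat\xi_a\ne\xi_a)$. The inequalities of Fano and Pinsker give
\[
I(\xi_a;Y,O)\ge1-H_2(\varepsilon_a)\ge2(1/2-\varepsilon_a)^2 .
\]
Summing over $a$ and applying Cauchy--Schwarz completes the proof.
\end{proof}

The last lemma is a form of the known construction of matching vectors \citep{frankl,grolmusz}. We include a proof for completeness.

\begin{Lemma}\label{lem:vectors}
There is a universal constant $C_0$ such that, for every $N\ge4$, vectors satisfying \eqref{eq:mv} exist in dimension $\nu(N)=\lceil\exp(C_0\sqrt{\ln N\ln\ln N})\rceil$.
\end{Lemma}

\begin{proof}
Let $l$ be the smallest positive integer with $l^l\ge N$, and identify $[N]$ with a set of strings in $[l]^l$. Let $t=t(i,j)$ be the Hamming distance. For $q\in\{2,3\}$, let $d_q$ be the smallest power of $q$ that exceeds $\sqrt l$. Then $d_q\le3\sqrt l$. Define a matrix over $\F_q$ by
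\[
A_q(i,j)=\sum_{s=0}^{d_q-1}(-1)^s\binom{t}{s}.
\]
Its diagonal entries are $1$. For $t\ge1$ the entry equals $(-1)^{d_q-1}\binom{t-1}{d_q-1}$. By Lucas' theorem, this is zero in $\F_q$ unless $d_q$ divides $t$. For $i\ne j$ we have $1\le t\le l<d_2d_3$, so $A_2(i,j)=0$ or $A_3(i,j)=0$.

To bound the ranks, write
\[
\binom ts=\sum_{J\subseteq[l],\,|J|=s}\ \prod_{e\in J}\mathbf 1\{i_e\ne j_e\}.
\]
There are at most $l^s$ terms. Each depends on $j$ only through $s$ symbols, and so has rank at most $l^s$. Hence
\[
\operatorname{rank}A_q\le\sum_{s<d_q}l^{2s}\le l^{6\sqrt l}.
\]
Since $l\ln l=O(\ln N)$ and $\ln l=O(\ln\ln N)$, this is at most $\nu(N)$ for a suitable $C_0$. Rank factorizations $A_2(i,j)=\ip{\phi_i}{\psi_j}$ and $A_3(i,j)=\ip{\phi'_i}{\psi'_j}$, padded with zeros, give the required vectors.
\end{proof}

\end{document}
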